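# UNROLLED PROXIMAL NETWORKS REACH THE MESSAGE-PASSING LIMIT THROUGH SADDLE POINTS

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Meta-learning with unrolled proximal networks alternates plain gradient steps with learned scalar functions, each interpreted as the proximal operator of a prior. Existing guarantees quantify how well these functions approximate a given operator, but not how accurately the best such network can learn a task. This work determines that accuracy for high-dimensional linear regression with any i.i.d. prior of finite variance and a rotationally invariant design. It equals the error of Bayes-optimal vector approximate message passing. The network needs no Onsager correction, matrix inverse, momentum, or auxiliary variable. Its step size is prescribed, and each layer applies one increasing piecewise linear function to all coordinates. The proof constructs a path of stationary points, shows that each has at most one unstable direction, and controls this direction with the untied layers. For a bimodal prior, it is further shown that every path of this kind can be forced through saddle points, and that log-concave priors lose a constant factor in the error exponent at every depth.

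## 1 INTRODUCTION

When a task offers few data relative to its number of parameters, the prior largely decides what can be learned. Meta-learning acquires this prior from related tasks. MetaProxNet (Zhang & Giannakis, 2024) does so by unrolling proximal gradient descent (PGD) and replacing the proximal operator of each step with a learnable piecewise linear function (PLF). Its analysis bounds the distance between the network and PGD run with an unknown optimal regularizer. The error with respect to the true task parameter is left open.

For linear regression with random designs, there is a natural benchmark. With a Gaussian design, Bayes-optimal approximate message passing (AMP) has the least error among first-order methods (Celentano et al., 2020). Its counterpart for rotationally invariant designs is vector (V)AMP (Ma & Ping, 2017; Rangan et al., 2019). These algorithms subtract an Onsager term that keeps their effective noise Gaussian. VAMP also solves a linear system per iteration, which can be avoided by storing earlier iterates (Takeuchi, 2021; Liu et al., 2022). A proximal network has none of these devices. It keeps one number per coordinate, and its nonlinearities must preserve order if they are to represent priors. Moreover, convex regularizers are known to fall short of AMP in general (Celentano & Montanari, 2022).

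This raises the question addressed here: *how much accuracy is lost by requiring that every layer be a gradient step followed by the proximal operator of a separable prior?* In the high-dimensional limit, none is lost. The contribution has three parts.

i) Increasing PLFs shared across coordinates are shown to attain the Bayes VAMP error, for every fixed step size below the inverse smoothness constant. Non-monotone functions do no better.

ii) An example is given in which all stationary points described by state evolution are saddles throughout a band of errors, whatever the separable regularizer. The network crosses this band, although no path of such local minimizers does.

iii) Networks with log-concave priors are shown to have a strictly worse error exponent for a bimodal prior, even with untied layers and arbitrary depth.

## 2 PROBLEM SETUP

A task consists of a parameter $\boldsymbol\theta\in\mathbb R^d$ and training data $\mathbf y=\mathbf X\boldsymbol\theta+\sigma\boldsymbol\xi$, where $\mathbf X\in\mathbb R^{N\times d}$ and $\sigma\ge0$. With the loss $\mathcal L(\mathbf x):=\frac12\|\mathbf y-\mathbf X\mathbf x\|_2^2$, the base-learner is

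$$\mathbf x^0=\mathbf 0,\qquad \mathbf x^k=\phi_k\big(\mathbf x^{k-1}-\alpha\nabla\mathcal L(\mathbf x^{k-1})\big),\quad k=1,\dots,K \tag{1}$$

where $\phi_k:\mathbb R\to\mathbb R$ acts entrywise. A PLF has $C$ pieces on a uniform partition of $[-A,A]$, with the two outer pieces extended to infinity. With PLFs, (1) is the special case of MetaProxNet in which the initialization is zero and all coordinates share their control points.

Call a function *regular* if its difference quotients lie in a compact subset of $(0,\infty)$. A regular $\phi$ is the proximal operator $\phi(z)=\operatorname{argmin}_x\frac1{2\alpha}(x-z)^2+\mathcal R(x)$ of the possibly non-convex regularizer

$$\mathcal R(x)=\frac1\alpha\int_0^x\big(\phi^{-1}(u)-u\big)\,du. \tag{2}$$

**Assumption 2.1.** The entries of $\boldsymbol\theta$ are i.i.d. with a law $\pi$ of finite positive variance, and $\boldsymbol\xi$ is standard Gaussian. Both are independent of each other and of the design. Further, $\mathbf X^\top\mathbf X=\mathbf O^\top\mathrm{diag}(\boldsymbol\lambda)\mathbf O$, where $\mathbf O$ is Haar orthogonal and independent of $\boldsymbol\lambda$. As $d\to\infty$, the empirical law of $\boldsymbol\lambda$ converges weakly in probability to that of a non-constant variable $\Lambda$, and $\max_i\lambda_i\le G$ with probability tending to one. The step size is any fixed $\alpha\in(0,1/G)$.

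This includes the *Gaussian design*, which has i.i.d. $\mathcal N(0,1/N)$ entries and $N/d\to\delta$. For Lipschitz layers that do not depend on $d$, the limit in probability

$$\mathrm{Risk}(\phi_{1:K}):=\lim_{d\to\infty}\tfrac1d\|\mathbf x^K-\boldsymbol\theta\|_2^2$$

exists and is deterministic; see Lemma A.1. Up to scale, it is the excess validation loss on isotropic inputs.

To define the benchmark, let $z=\theta+\sqrt sZ$ with independent $\theta\sim\pi$ and $Z\sim\mathcal N(0,1)$. Write $\bar\eta_s(z):=\mathbb E[\theta|z]$ and $\mathrm{mmse}(s):=\mathbb E(\bar\eta_s(z)-\theta)^2$. Recall that $\bar\eta_s'(z)=\mathrm{Var}(\theta|z)/s$, and that mmse is continuous and nondecreasing, with $0<\mathrm{mmse}(s)<s$ for $s>0$ (Guo et al., 2011). Put

$$v(s):=\frac{\mathrm{mmse}(s)}{1-\mathrm{mmse}(s)/s},\qquad \ell(v):=\mathbb E\frac{v\Lambda}{v\Lambda+\sigma^2},\qquad s_*:=\sup\Big\{s>0:\frac{\mathrm{mmse}(s)}s\ge\ell(v(s))\Big\} \tag{3}$$

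with $0/0:=0$ and $\sup\emptyset:=0$. The supremum is finite, since $\mathrm{mmse}(s)/s\to0$ as $s\to\infty$ while $v(s)$ stays away from zero. It is the largest fixed point of the state evolution of Bayes VAMP, whose error is $\mathrm{mmse}(s_*)$. For the Gaussian design, the inequality in (3) reads $s\le\sigma^2+\mathrm{mmse}(s)/\delta$.

## 3 OPTIMAL RISK OF UNROLLED PROXIMAL NETWORKS

This section states the main result and describes the construction behind it. The proofs are given in Apps. A and B.

### 3.1 MESSAGE-PASSING ACCURACY VIA MONOTONE PLFS

**Theorem 3.1** (Optimal risk). *Let Assumption 2.1 hold.*

*i) For every $\epsilon>0$, there exist $K,A,C$ and strictly increasing PLFs $\phi_1,\dots,\phi_K$, none depending on $d$, such that*

$$\mathrm{Risk}(\phi_{1:K})\le\mathrm{mmse}(s_*)+\epsilon.$$

*Each $\phi_k$ is the proximal operator of a proper prior, that is, $\int e^{-\mathcal R_k}<\infty$.*

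*ii) For every $K$ and all Lipschitz $\phi_1,\dots,\phi_K$, it holds that $\mathrm{Risk}(\phi_{1:K})\ge\mathrm{mmse}(s_*)$.*

The main content is part i). Part ii) adapts a known style of lower bound, and is included to make the answer exact. Together they show that restricting the PLFs to be monotone costs nothing. This is consistent with the monotone PLFs that Zhang & Giannakis (2024, Remark D.3) obtained from unconstrained training.

When $\sigma=0$, the risk can be made arbitrarily small if and only if $\mathrm{mmse}(s)/s<\mathbb P(\Lambda>0)$ for all $s>0$. For noisy Gaussian designs with a unique fixed point, $\mathrm{mmse}(s_*)$ is the limiting Bayes risk under regularity conditions (Reeves & Pfister, 2019). In that case, (1) is asymptotically as accurate as any estimator.

### 3.2 STATIONARY POINTS VIA STATE EVOLUTION

For a nondecreasing $\eta$ and $z=\theta+\sqrt sZ$, let $\mathcal E(\eta,s):=\mathbb E(\eta(z)-\theta)^2$ and $b:=\mathbb E\eta'(z)$. If $0<b<\mathbb P(\Lambda>0)$, there is a unique $\gamma>0$ for which $q:=\Lambda/(\Lambda+\gamma)$ has mean $b$. Define

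$$\mu:=\frac{\gamma b}{1-b},\qquad \kappa(b):=\frac{\mathrm{Var}\,q}{b^2(1-b)^2},\qquad \tau(b):=\frac{\sigma^2\,\mathbb E[q(1-q)]}{\gamma b^2},$$

$$\Phi(\eta,s):=\kappa(b)\big(\mathcal E(\eta,s)-b^2s\big)+\tau(b),\qquad \iota(\eta,s):=\kappa(b)\,\mathrm{Var}\,\eta'(z). \tag{4}$$

**Definition 3.2.** An *equilibrium* is a pair $(\eta,s)$ with $\eta$ regular, $s>0$, $b<\mathbb P(\Lambda>0)$, $\Phi(\eta,s)=s$, and $\iota(\eta,s)<1$. Its regularizer is specified by $\mathcal R'(\eta(z))=\mu(z-\eta(z))$.

The last two conditions are the state-evolution equation and the replica-symmetric stability condition for regularized least squares. As $d\to\infty$, recursion (1) is described by a *limit model*, in which vectors become square-integrable random variables and $\mathbf O$ becomes a fixed unitary operator; see App. A.

**Proposition 3.3** (At most one unstable direction). *Every equilibrium yields a stationary point of $\mathcal L+\mathcal R$ in the limit model, with squared error $\mathcal E(\eta,s)$. The Hessian at this point is uniformly positive definite on a subspace of codimension one.*

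### 3.3 TRACKING EQUILIBRIA VIA UNTIED LAYERS

The network will follow a path of equilibria. A natural attempt is to use $\bar\eta_r$ with $r$ decreasing to $s_*$. However, these denoisers satisfy $\Phi(\bar\eta_r,r)<r$, and nothing guarantees $\iota<1$.

Both defects are removed by Gaussian smoothing. Let $\eta_{r,s}(z):=\mathbb E\bar\eta_r(z+\sqrt{r-s}\,Z)$ for $s\le r$. The function $s\mapsto\Phi(\eta_{r,s},s)$ is convex, and its derivative is exactly $\iota(\eta_{r,s},s)$. It starts above the diagonal and ends below it, so $\iota<1$ holds automatically at the crossing. The error there is at most $\mathrm{mmse}(r)$.

The resulting stationary points may be saddles, and this is where untying is used. Any unstable direction is shown to correlate with some function of the layer's input, so a small change of $\phi_k$ cancels it. Since the limit model is deterministic, these corrections can be fixed in advance and shared by all tasks.

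## 4 CASE STUDY: A BIMODAL PRIOR

This section takes $\pi$ uniform on $\{-1,1\}$, a coordinatewise analogue of the bimodal example in (Zhang & Giannakis, 2024, App. I). The proofs are given in Apps. C and D.

### 4.1 THE ROLE OF SADDLE POINTS

One might hope to choose the path so that it contains only local minimizers. Near the recovery threshold $\delta_0:=\max_{s>0}\mathrm{mmse}(s)/s$, this is impossible.

**Theorem 4.1** (A band of saddles). *Consider the Gaussian design with $\sigma=0$. There exist $\delta_1>\delta_0$ and an interval $I\subset(0,1)$ of positive length with the following property. For all $\delta\in(\delta_0,\delta_1)$, the Hessian at every equilibrium with $\mathcal E(\eta,s)\in I$ has a negative direction.*

For these $\delta$ one has $s_*=0$, so Theorem 3.1 takes the risk from $1$ to arbitrarily near $0$. Any continuous path of equilibria that does the same must contain saddles, however its regularizers are chosen.

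### 4.2 THE ROLE OF NON-CONVEXITY

Log-concave priors have 1-Lipschitz proximal operators. The next result shows that depth and untying cannot compensate for this restriction.

**Theorem 4.2** (Cost of log-concavity). *Suppose that all $\lambda_i$ lie in $[G/L,G]$ with probability tending to one. As $\sigma\to0$, it holds uniformly over $K$ and over 1-Lipschitz $\phi_1,\dots,\phi_K$ that*

$$\mathrm{Risk}(\phi_{1:K})\ge\exp\Big(-\Big(1-\frac1{2L}\Big)^2\,\frac{\mathbb E\Lambda+o(1)}{2\sigma^2}\Big),\qquad\text{whereas}\qquad \mathrm{mmse}(s_*)\le\exp\Big(-\frac{\mathbb E\Lambda-o(1)}{2\sigma^2}\Big).$$

## 5 CONCLUSIONS AND OUTLOOK

The best risk of an unrolled proximal network was identified with the Bayes VAMP error. A sequence of separable priors thus suffices to replace the Onsager term, the linear solver, and the memory of message-passing algorithms. These priors must in general be non-log-concave, and the constructed iterates need not lie near local minimizers of the corresponding objectives.

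Open directions include i) explicit bounds on the depth and the required dimension; ii) the optimal risk of tied networks; and iii) losses other than least squares.

## A LIMIT MODEL AND PROOF OF PROPOSITION 3.3

Given the design, $\mathbf X^\top\boldsymbol\xi$ has the law of $\mathbf O^\top\mathrm{diag}(\boldsymbol\lambda)^{1/2}\mathbf w$ with $\mathbf w$ standard Gaussian. This representation is used throughout.

Let $\mathcal U$ be the $L^2$ space generated by $\theta\sim\pi$ and an independent sequence of i.i.d. standard Gaussians, whose closed span is denoted by $\mathcal G$. Let $\mathcal V$ be the $L^2$ space generated by independent $\Lambda$, $w\sim\mathcal N(0,1)$, and another such sequence, with closed span $\mathcal H$. Write $P$ and $P'$ for the orthogonal projections onto $\mathcal G$ and $\mathcal H$. These spaces and their complements are separable and infinite-dimensional. Hence, one can fix a unitary $O:\mathcal U\to\mathcal V$ with

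$$O\mathcal G^\perp=\mathcal H,\qquad O\mathcal G=\mathcal H^\perp .$$

In particular, $P'O=O(I-P)$. Bounded random variables act on these spaces by multiplication. The limit model is recursion (1) in $\mathcal U$, with the quadratic loss whose gradient is

$$\nabla\mathcal L(x):=O^*\big[\Lambda O(x-\theta)-\sigma\sqrt\Lambda\,w\big].$$

A regularizer enters its objective as $\mathbb E\mathcal R(x)$.

**Lemma A.1.** *For Lipschitz layers, $\mathrm{Risk}(\phi_{1:K})=\|x^K-\theta\|^2$.*

*Proof.* Say that a list of vectors converges to a list of random variables if the joint empirical law of its entries converges in Wasserstein-2 distance, in probability. This is preserved by continuous entrywise maps of linear growth, and by perturbations of norm $o(\sqrt d)$. On the event $\max_i\lambda_i\le G$, recursion (1) consists of such maps and $2K$ products with $\mathbf O$ or $\mathbf O^\top$.

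Keep a signal list, initially $\boldsymbol\theta$, and a spectral list, initially $(\boldsymbol\lambda,\mathbf w)$. The following statements are maintained by induction.

- Both lists converge to their counterparts in the limit model.
- The products revealed so far are pairs $(\mathbf u_j,\mathbf O\mathbf u_j)$ whose limits $u_j$ are linearly independent. Their span $\mathcal S$ satisfies $P\mathcal S\subset\mathcal S$.
- The signal limits are functions of $\theta$ and $P\mathcal S$. The spectral limits are functions of $\Lambda$, $w$, and $P'O\mathcal S$.

Consider a new product $\mathbf O\mathbf u$. Decompose the limit of $\mathbf u$ as $u=\sum_ja_ju_j+u_\perp$, with $u_\perp\perp\mathcal S$. If $u_\perp=0$, replace the product by $\sum_ja_j\mathbf O\mathbf u_j$ and reveal nothing. This perturbs the product by $o(\sqrt d)$, and likewise the output, since the remaining operations are Lipschitz in it.

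Otherwise, condition on $\boldsymbol\theta,\boldsymbol\lambda,\mathbf w$ and the revealed pairs. Then $\mathbf O$ is a uniformly random isometry between the orthogonal complements of the revealed vectors. Their number is bounded and their limiting Gram matrix is invertible. Therefore,

$$\mathbf O\mathbf u=\sum_ja_j\mathbf O\mathbf u_j+\|u_\perp\|\,\mathbf n+o(\sqrt d)$$

with a fresh standard Gaussian vector $\mathbf n$.

In the limit model, the third statement gives $Pu\in P\mathcal S$. Thus $Pu_\perp\in\mathcal S$ is orthogonal to $u_\perp$, which forces $Pu_\perp=0$. Consequently, $Ou_\perp$ lies in $\mathcal H$ and is orthogonal to $O\mathcal S\supset P'O\mathcal S$. It is therefore a centered Gaussian of variance $\|u_\perp\|^2$, independent of the spectral list. All three statements persist with $\mathcal S+\mathbb Ru_\perp$. Products with $\mathbf O^\top$ are treated in the same way, with the two spaces exchanged. $\square$

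The next lemma constructs the stationary points.

**Lemma A.2.** *For every equilibrium, there is a unique $g\in\mathcal G$ with $\|g\|^2=s$ such that*

$$b\,Og=(b-q)h+\frac{\sigma\sqrt\Lambda\,w}{\Lambda+\gamma}, \tag{5}$$

*where $z:=\theta+g$, $x:=\eta(z)$, $e:=x-\theta$, and $h:=O(e-bg)/(1-b)\in\mathcal H$. It satisfies $\nabla\mathcal L(x)=\mu(x-z)=-\mathcal R'(x)$.*

*Proof.* For $g$ on the sphere $\{g\in\mathcal G:\|g\|^2=s\}$, let $T(g)$ be $b^{-1}O^*$ applied to the right side of (5). Gaussian integration by parts gives $Pe=bg$. Hence $h\in\mathcal H$, and $\|h\|^2=(\mathcal E-b^2s)/(1-b)^2$. Since $h$ is independent of $(\Lambda,w)$ and $\mathbb Eq=b$, the right side of (5) is orthogonal to $\mathcal H$. Thus $T(g)\in\mathcal G$, and $\|T(g)\|^2=\Phi(\eta,s)=s$.

Let $g,\tilde g$ on the sphere have correlation $\rho$. Given $\theta$, expand $e-bg$ in orthonormal Hermite polynomials of $g/\sqrt s$, with coefficients $c_j$. Then

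$$\|(e-bg)-(\tilde e-b\tilde g)\|^2=2\,\mathbb E\sum_jc_j^2(1-\rho^j)\le2(1-\rho)\,\mathbb E\sum_jjc_j^2=\mathrm{Var}\,\eta'(z)\,\|g-\tilde g\|^2 .$$

It follows that $\|T(g)-T(\tilde g)\|^2\le\iota\|g-\tilde g\|^2$. The sphere is complete, so $T$ has a unique fixed point.

Substituting (5) into $Oe=(1-b)h+bOg$ gives $(\Lambda+\gamma)Oe=\gamma h+\sigma\sqrt\Lambda w$. Therefore, $\nabla\mathcal L(x)=\gamma(O^*h-e)=\mu(e-g)$. $\square$

At this point the Hessian is

$$H=O^*\Lambda O+\mu\Big(\frac1{\eta'(z)}-1\Big)=(\gamma+\mu)\,Q(\omega,\omega'),\qquad Q(\omega,\omega'):=\frac1\omega+O^*\frac1{\omega'}O-I, \tag{6}$$

where $\omega=\eta'(z)/b$ and $\omega'=(1-q)/(1-b)=(\gamma+\mu)/(\Lambda+\gamma)$. Both weights have mean one, and $\mathrm{Var}\,\omega\,\mathrm{Var}\,\omega'=\iota$.

Let $E:=\mathrm{span}(g,e)$. This space is two-dimensional, because $e=bg$ would make $\theta$ a function of $z$. Proposition 3.3 follows from Lemma A.2 and part i) of the next lemma.

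**Lemma A.3.** *Fix an equilibrium. Let $\omega$ be any function of $z$ and $\omega'$ any function of $\Lambda$. Suppose both have mean one and values in a compact subset of $(0,\infty)$, and that $\mathrm{Var}\,\omega\,\mathrm{Var}\,\omega'<1$.*

*i) Let $\tilde\omega\in\mathcal U$ take values in a fixed compact subset of $(0,\infty)$. There is $c>0$ such that $\langle u,Q(\tilde\omega,\omega')u\rangle\ge c\|u\|^2$ for all $u\perp g$, whenever $\|\tilde\omega-\omega\|$ is small enough.*

*ii) Let $S$, $S'$, and $\Gamma$ be the matrices of the forms $\mathbb E[\omega f^2]$, $\mathbb E[\omega'(Of)^2]$, and $\|f\|^2$ on $E$, in the basis $(g,e)$. For each $\mathbf m\in\mathbb R^2$, there is $u$ with $(\langle u,g\rangle,\langle u,e\rangle)=\mathbf m^\top$ and*

$$\langle u,Q(\omega,\omega')u\rangle=\mathbf m^\top\big(S^{-1}+S'^{-1}-\Gamma^{-1}\big)\mathbf m. \tag{7}$$

*iii) If $Q(\omega,\omega')u=0$ and $u\ne0$, then $\mathbb E[u|z]=\omega\,\mathbb E[f|z]$ for some nonzero $f\in E$.*

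*Proof.* Let $\varsigma,\varsigma'$ denote the standard deviations of $\omega,\omega'$.

i) Put $p=Pu$ and $p'=P'Ou=O(u-p)$, so that $\|u\|^2=\|p\|^2+\|p'\|^2$. The Gaussian $p$ is independent of $z$, and $p'$ is independent of $\Lambda$. With $r=u-\tilde\omega p$ and $r'=Ou-\omega'p'$, expanding squares yields

$$\langle u,Q(\tilde\omega,\omega')u\rangle=\mathbb E[r^2/\tilde\omega]+\mathbb E[r'^2/\omega']-\mathbb E[(\tilde\omega-\omega)p^2].$$

Since $\mathbb Ep^4=3\|p\|^4$, the last term is $o(1)\|p\|^2$ as $\|\tilde\omega-\omega\|\to0$. For the same reason,

$$\|p'\|=\|r+(\tilde\omega-1)p\|\le\|r\|+(\varsigma+o(1))\|p\|,\qquad \|p\|=\|r'+(\omega'-1)p'\|\le\|r'\|+\varsigma'\|p'\|.$$

As $\varsigma\varsigma'<1$, these inequalities bound $\|u\|$ by a constant times $\|r\|+\|r'\|$. The claim follows.

ii) Let $\mathcal G_0=\mathcal G\ominus g$ and $\mathcal H_0=\mathcal H\ominus h$, so that $\mathcal U=E\oplus\mathcal G_0\oplus O^*\mathcal H_0$. Let $f,f'\in E$ have coordinates $S^{-1}\mathbf m$ and $S'^{-1}\mathbf m$. For $(p,p')\in\mathcal G_0\times\mathcal H_0$, consider

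$$u=\omega(f+p),\qquad u'=O^*[\omega'(Of'+p')].$$

Elements of $E$ are functions of $(\theta,g)$. By (5), elements of $OE$ are functions of $(\Lambda,w,h)$. By independence, both $u$ and $u'$ therefore have inner products $\mathbf m$ with $(g,e)$. Likewise, the $\mathcal G_0$-component of $u$ is $p$, and the $\mathcal H_0$-component of $Ou'$ is $p'$. Hence $u=u'$ provided that

$$p'=\mathrm{proj}_{\mathcal H_0}O[\omega f+(\omega-1)p],\qquad p=\mathrm{proj}_{\mathcal G_0}O^*[\omega'Of'+(\omega'-1)p'].$$

The linear parts of these two maps have norms at most $\varsigma$ and $\varsigma'$, so the system has a unique solution. Denote the resulting $u$ by $u_{\mathbf m}$. Then

$$Qu_{\mathbf m}=f+p+f'+O^*p'-u_{\mathbf m}=f+f'-\mathrm{proj}_Eu_{\mathbf m}\in E.$$

Taking the inner product with $u_{\mathbf m}$ gives (7).

iii) Let $\mathbf m$ collect the inner products of $u$ with $(g,e)$. Then $u-u_{\mathbf m}\perp E$, while $Q(u-u_{\mathbf m})\in E$. Part i) forces $u=u_{\mathbf m}=\omega(f+p)$. Since $u_{\mathbf 0}=0$, one has $f\neq0$. Finally, $p$ is centered and independent of $z$. $\square$

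## B PROOF OF THEOREM 3.1

A path of equilibria is constructed first.

**Lemma B.1.** *For $r_0>s_*$ and $\epsilon\in(0,1)$, there are equilibria $(\eta_t,s_t)$, $t\in[0,1]$, with the following properties.*

- *$s_t$ is continuous, and $\eta_t(z)$ is jointly continuous.*
- *$\eta_t'(z)$ is jointly continuous off $z=0$, jumps at $z=0$, and lies in a fixed compact subset of $(0,\infty)$.*
- *$\sup\eta_0'<1$ and $\mathcal E(\eta_1,s_1)\le\mathrm{mmse}(r_0)+\epsilon$.*

*Proof.* **Step i) A path with $\Phi<r$.** For $r>s_*$, the pair $(\bar\eta_r,r)$ has $b=\mathrm{mmse}(r)/r<\ell(v(r))$. Thus $b<\mathbb P(\Lambda>0)$ and $\gamma>\sigma^2/v(r)$. Using $\mathrm{Var}\,q=b(1-b)-\mathbb E[q(1-q)]$, one finds

$$\Phi(\bar\eta_r,r)-r=\frac{\mathbb E[q(1-q)]}{b^2}\Big(\frac{\sigma^2}\gamma-v(r)\Big)<0. \tag{8}$$

For $\gamma\ge G$, one has $\Lambda/(2\gamma)\le q\le\Lambda/\gamma$ and $b\le1/2$. Hence $\kappa$ and $\tau$ are bounded by some $M$ on an interval $(0,b_0]$. Choose $r_1>\max\{r_0,M(\mathbb E\theta^2+2)\}$ with $\mathrm{mmse}(r_1)/r_1\le b_0$.

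For $r\in[r_0,r_1]$, let $f^{(r)}$ equal $\bar\eta_r$ on $[-B,B]$, extended continuously by constants. As $B\uparrow\infty$, its error decreases to $\mathrm{mmse}(r)$, and its mean slope increases to $\mathrm{mmse}(r)/r$. Both limits are uniform by Dini's theorem. Fix $B$ so large that $\Phi(f^{(r)},r)<r$ and $\mathcal E(f^{(r)},r)\le\mathrm{mmse}(r)+\epsilon/2$ throughout.

For $c\in(0,1]$, convexity gives $\mathcal E(cf^{(r_1)},r_1)\le\mathbb E\theta^2+1$, and so $\Phi(cf^{(r_1)},r_1)<r_1$. Start from a small $c$ for which $cf^{(r_1)}$ is $\frac12$-Lipschitz. Raise $c$ to $1$, and then lower $r$ from $r_1$ to $r_0$. This gives a continuous path $(f_t,r(t))$ of uniformly bounded, uniformly Lipschitz, nondecreasing functions with $\Phi(f_t,r(t))<r(t)$.

**Step ii) Smoothing.** For $0\le s\le r(t)$, put

$$f_{t,s}(z):=\mathbb Ef_t\big(z+\sqrt{r(t)-s}\,Z\big),\qquad F_t(s):=\Phi(f_{t,s},s).$$

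Let $z_s$ be Brownian motion started at $\theta$. Both $f_{t,s}(z_s)$ and $f_{t,s}'(z_s)$ are martingales in $s$. Hence $b$ does not depend on $s$. Moreover, Itô's isometry gives $\partial_s\mathcal E(f_{t,s},s)=\mathbb Ef_{t,s}'(z_s)^2$, which is nondecreasing. Therefore, $F_t$ is convex, and

$$F_t'(s)=\iota(f_{t,s},s),\qquad \mathcal E(f_{t,s},s)\le\mathcal E(f_t,r(t)). \tag{9}$$

Next, $F_t(0)>0$. Otherwise $\mathbb E[f_t(z)|\theta]=\theta$ for $z=z_{r(t)}$, since $\kappa>0$. This would give $\mathrm{Cov}(f_t(z),\theta)=\mathrm{Var}\,\theta$. However, $\bar\eta:=\bar\eta_{r(t)}$ and $\bar\eta-f_t$ are both nondecreasing, so

$$\mathrm{Cov}(f_t(z),\theta)=\mathrm{Cov}(f_t(z),\bar\eta(z))\le\mathrm{Var}\,\bar\eta(z)<\mathrm{Var}\,\theta.$$

Since $F_t(r(t))<r(t)$, convexity yields a unique root $s_t^\circ\in(0,r(t))$ of $F_t(s)=s$, and $F_t'(s_t^\circ)<1$. The root is continuous in $t$, by uniqueness and joint continuity of $F$.

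**Step iii) Adding a kink.** Let $s_t=s_t^\circ+\epsilon_1$. For small $\epsilon_1>0$, compactness gives $s_t<r(t)$, $F_t(s_t)<s_t$, and $F_t'(s_t)<1$ for all $t$. Set

$$\eta_t(z):=f_{t,s_t}(z)+\epsilon_2\big(z+\max\{z,0\}\big)+c_t .$$

For small $\epsilon_2>0$ and $c_t=0$, the inequalities $\Phi<s_t$, $\iota<1$, and $b<\mathbb P(\Lambda>0)$ persist. The offset $c_t$ leaves $b$ and $\iota$ unchanged, while $\Phi$ is a strictly convex quadratic in it. Thus a unique positive $c_t$ gives $\Phi=s_t$, and it is continuous in $t$.

The error added by the offset equals the slack $s_t-\Phi$ at $c_t=0$, divided by $\kappa$. It vanishes as $\epsilon_1,\epsilon_2\to0$. The stated properties now follow from (9). $\square$

Let $x_t=\eta_t(z_t)$ be the corresponding stationary points. They are continuous in $t$. Indeed, after rescaling to the unit sphere, the maps $T$ of Lemma A.2 are uniformly contractive and pointwise continuous in $t$.

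Since $\mu=\mathbb E[\Lambda(1-q)]/\mathbb E[1-q]\le G$, one has $\alpha\mu_t<1$. Hence the functions

$$\psi_t:=(1-\alpha\mu_t)\eta_t+\alpha\mu_t\,\mathrm{id},\qquad \varphi_t:=\eta_t\circ\psi_t^{-1}$$

are regular, uniformly in $t$. Lemma A.2 gives $x_t-\alpha\nabla\mathcal L(x_t)=\psi_t(z_t)$, so the layer $\varphi_t$ fixes $x_t$.

Put $W:=I-\alpha O^*\Lambda O$, which satisfies $(1-\alpha G)I\preceq W\preceq I$, and let $\langle u,u'\rangle_W:=\langle u,Wu'\rangle$. Suppressing $t$, the linearized layer is $J:=DW$, where $D:=\varphi'(\psi(z))$. It is positive and self-adjoint for $\langle\cdot,\cdot\rangle_W$, and

$$D^{-1}-W=\alpha H. \tag{10}$$

The next lemma shows that a change of the scalar function acts on every non-contracting eigenvector.

**Lemma B.2.** *Suppose $Ju_0=\lambda u_0$ with $\lambda\ge1$ and $u_0\ne0$ at a point of the path. Then there is a bounded Lipschitz function $f$ with $\langle f(\psi(z)),u_0\rangle_W=1$.*

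*Proof.* By (10), $(O^*\Lambda O+Y)u_0=0$, where

$$Y:=\mu\Big(\frac1{\eta'(z)}-1\Big)+\frac{\lambda-1}{\alpha D}.$$

This operator will be brought to the form (6). For a bounded variable $U$, let $\mathsf h_U(a):=1/\mathbb E[(U+a)^{-1}]-a$, defined when $U+a$ is positive and bounded away from zero. This function is concave, by concavity of the harmonic mean, and is at most $\mathbb EU$. Its derivative is the variance of $(U+a)^{-1}/\mathbb E[(U+a)^{-1}]$, so it is nondecreasing. Note that $\mathsf h_\Lambda(\gamma)=\mu$.

Consequently, $\Psi(a):=\mathsf h_Y(\mathsf h_\Lambda(a))-a$ is concave on $[\gamma,\infty)$ and tends to $-\infty$. If $\lambda=1$, then $\Psi(\gamma)=0$ and $\Psi'(\gamma)=\iota-1<0$. If $\lambda>1$, then $\Psi(\gamma)>0$. In both cases, there is a root $\hat\gamma$ with $\Psi'(\hat\gamma)<0$. Put $\hat\mu=\mathsf h_\Lambda(\hat\gamma)$ and

$$\omega=\frac{\hat\gamma+\hat\mu}{Y+\hat\mu},\qquad \omega'=\frac{\hat\gamma+\hat\mu}{\Lambda+\hat\gamma}.$$

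These weights have mean one, $\mathrm{Var}\,\omega\,\mathrm{Var}\,\omega'=\Psi'(\hat\gamma)+1<1$, and $Q(\omega,\omega')u_0=0$. Lemma A.3 iii) gives

$$\mathbb E[u_0|z]=\omega\,\big[a_1(z-\bar\eta_s(z))+a_2(\eta(z)-\bar\eta_s(z))\big],\qquad(a_1,a_2)\neq(0,0).$$

Suppose the bracket vanishes almost surely, and hence identically. Since $\eta$ has a kink and $\bar\eta_s$ is smooth, $a_2=0$. Then $\bar\eta_s(z)=z$, which contradicts $\mathrm{mmse}(s)<s$.

Thus $\mathbb E[Wu_0|z]=\lambda D^{-1}\mathbb E[u_0|z]\neq0$. The claim follows because bounded Lipschitz functions of $\psi(z)$ are dense among the square-integrable functions of $z$. $\square$

Entrywise nonlinear maps are generally not Fréchet differentiable on $L^2$. The following stabilization argument therefore uses secant slopes.

**Lemma B.3.** *For each $t_0\in[0,1]$, there is $\epsilon_0>0$ with the following property. If $|t-t_0|<\epsilon_0$ and $\|x-x_t\|<\epsilon_0$, then some sequence of regular layers drives $x$ to $x_t$ in norm.*

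*Proof.* Quantities without a subscript refer to $t_0$. Let $u=x-x_t$, and let $o(1)$ refer to $(t,u)\to(t_0,0)$. The input of the next layer is $\psi_t(z_t)+Wu=:\psi_t(\tilde z)$. Under $\varphi_t$, the deviation $u$ becomes $\tilde Ju$, where

$$\tilde J:=\tilde DW,\qquad \tilde D^{-1}:=1-\alpha\mu_t+\frac{\alpha\mu_t}{\int_0^1\eta_t'(z_t+a(\tilde z-z_t))\,da}.$$

Since $z_t,\tilde z\to z$ in $L^2$ and $\mathbb P(z=0)=0$, the integral converges boundedly in probability to $\eta'(z)$. Thus $\tilde J^{-1}\to J^{-1}$ strongly. Also, $\tilde D^{-1}-W=\alpha(\gamma+\mu)Q(\tilde\omega,\omega')$ for a weight $\tilde\omega$ to which Lemma A.3 i) eventually applies. Hence, for some $c>0$,

$$\langle y,\tilde J^{-1}y\rangle_W=\langle y,\tilde D^{-1}y\rangle\ge(1+c)\|y\|_W^2\qquad\text{for all }y\perp g. \tag{11}$$

In particular, the spectrum of $J^{-1}$ below $1+c$ consists of at most one simple eigenvalue. Let $\Pi$ be the spectral projection of $J$ for $[1,\infty)$. It has rank at most one, and $J^{-1}\succeq1+c_1$ on $\ker\Pi$ for some $c_1\in(0,c]$.

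This bound transfers to $\tilde J^{-1}$. Along any sequence $(t_j,u_j)\to(t_0,0)$, take $y_j\in\ker\Pi$ with $\|y_j\|_W=1$, and pass to a weak limit $y$. Since $\langle y_j-y,g\rangle\to0$, strong convergence and (11) give

$$\langle y_j,\tilde J_j^{-1}y_j\rangle_W=\langle y,J^{-1}y\rangle_W+\langle y_j-y,\tilde J_j^{-1}(y_j-y)\rangle_W+o(1)\ge1+c_1-o(1).$$

So the compression of $\tilde J^{-1}$ to $\ker\Pi$ is eventually at least $1/\beta:=1+c_1/2$. Moreover, $\tilde J^{-1}\Pi\to J^{-1}\Pi$ in operator norm, because $\Pi$ has finite rank. Inverting the resulting approximately block-diagonal operator yields, in operator norm,

$$\tilde J=J\Pi+J_2+o(1),\qquad J_2=\Pi^\perp J_2\Pi^\perp,\qquad\|J_2\|_W\le\beta<1 .$$

If $\Pi=0$, repeating the layer $\varphi_t$ proves the lemma. Otherwise, let $u_0$ be a $W$-unit vector in the range of $\Pi$, with eigenvalue $\lambda$. Take $f$ from Lemma B.2, put $a:=\langle u,u_0\rangle_W$, and use the layer

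$$\phi:=\varphi_t-\lambda af,$$

which is regular for small $u$. The new deviation is $u^+=\tilde Ju-\lambda af(\psi_t(\tilde z))$, and $f(\psi_t(\tilde z))\to f(\psi(z))$ in $L^2$. With $M:=\lambda\sup|f|$, it follows that

$$|\langle u^+,u_0\rangle_W|=o(1)\|u\|,\qquad \|\Pi^\perp u^+\|_W\le\beta\|\Pi^\perp u\|_W+M|a|+o(1)\|u\|.$$

The equivalent norm $\|\Pi^\perp u\|_W+(M/\beta)|\langle u,u_0\rangle_W|$ therefore shrinks by a factor $\beta+o(1)$. For $t$ near $t_0$, a small ball of this norm is invariant, and repeating the construction gives geometric convergence. $\square$

**Proof of Theorem 3.1 i).** Let $\mathcal A\subset\mathcal U$ be the closure of the set of outputs of finite networks with regular layers. Since $\sup\eta_0'<1$, also $\sup\varphi_0'<1$. The layer $\varphi_0$ is thus a global contraction, and its fixed point $x_0$ lies in $\mathcal A$.

By Lemma B.3 and continuity of $x_t$, every $t_0$ has a neighborhood in which either all or none of the $x_t$ lie in $\mathcal A$. Connectedness gives $x_1\in\mathcal A$. Letting $r_0\downarrow s_*$ and $\epsilon\downarrow0$ in Lemma B.1, regular layers attain risks arbitrarily close to, or below, $\mathrm{mmse}(s_*)$.

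Fix such a network, and interpolate each layer on the uniform grid. Reset the two outermost control points so that the outer pieces have slope $1/2$. As $A\to\infty$ and $A/C\to0$, these strictly increasing PLFs converge locally uniformly to the original layers, with bounded Lipschitz constants. By induction and dominated convergence, their output converges in $\mathcal U$. By (2), their regularizers grow quadratically, so the priors are proper. Lemma A.1 completes the proof. $\square$

**Proof of Theorem 3.1 ii).** Fix $s$ in the set in (3), and write $b=\mathrm{mmse}(s)/s$ and $v=v(s)$. By continuity of mmse, it suffices to show $\|x^k-\theta\|^2\ge\mathrm{mmse}(s)$.

Let $y:=\Lambda O\theta+\sigma\sqrt\Lambda w$. For a finite-dimensional subspace $F\subset\mathcal G^\perp$, consider all finite sums

$$r=c_0(\Lambda)y+\sum_jc_j(\Lambda)Of_j$$

with $f_j\in F$ and bounded $c_j$. Each satisfies $O^*r=\sum_j(\mathbb Ec_j)f_j+a\theta+g$, where $a=\mathbb E[c_0\Lambda]$ and $g=O^*(r-P'r)\in\mathcal G$. Let $\mathcal Z(F)$ be the linear space of the resulting variables $a\theta+g$. Then $F+\mathcal Z(F)$ is the set of all such $O^*r$, and it is invariant under gradient steps.

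Suppose that $\mathrm{dist}^2(\theta,F)\ge v$. In $r-P'r$, retain only the orthogonal terms involving $w$ and $O(\theta-\mathrm{proj}_F\theta)$. The Cauchy–Schwarz inequality and (3) give

$$\|g\|^2\ge\mathbb E[c_0^2\Lambda(v\Lambda+\sigma^2)]-va^2\ge a^2v\Big(\frac1{\ell(v)}-1\Big)\ge a^2s .$$

Any finite list $\mathbf a\theta+\mathbf g$ from $\mathcal Z(F)$ thus has $\mathrm{Cov}(\mathbf g)\succeq s\,\mathbf a\mathbf a^\top$. Jointly with $\theta$, it can be realized as $\mathbf a(\theta+g_*)$ plus independent Gaussian noise, where $g_*\sim\mathcal N(0,s)$. Hence any square-integrable function $x$ of the list has error at least $\mathrm{mmse}(s)$.

If also $x\perp\mathcal G$, then $\mathbb E[xg_*]=0$, because $\mathbb E[g_*|\theta,\mathbf g]$ is linear in $\mathbf g$. Applying the error bound to $(1-b)x+b(\theta+g_*)$ then gives $(1-b)^2\|x-\theta\|^2+b^2s\ge bs$. Equivalently,

$$\|x-\theta\|^2\ge v. \tag{12}$$

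Now construct spaces $F_k$ such that $x^k\in F_k+\mathcal Z(F_k)$, $\mathrm{dist}^2(\theta,F_k)\ge v$, and each element of $F_k$ is a function of a finite list from $\mathcal Z(F_k)$. The space $F_0=\{0\}$ qualifies, by the argument for (12) with the empty list.

Given $F_k$, the iterate $x^{k+1}$ is a function of finitely many $z_j=a_j\theta+g_j\in\mathcal Z(F_k)$. Its error is therefore at least $\mathrm{mmse}(s)$. Also, $Px^{k+1}=\sum_jt_jg_j$ for some scalars $t_j$. Adjoin $x^{k+1}-\sum_jt_jz_j\in\mathcal G^\perp$ to $F_k$ to form $F_{k+1}$. Inequality (12) preserves the distance condition, which closes the induction. $\square$

## C PROOF OF THEOREM 4.1

The first lemma evaluates (7) for the Gaussian design.

**Lemma C.1.** *Let $\sigma=0$ and $\delta<1$. Every equilibrium has $\mathcal E(\eta,s)=\delta s$. Its Hessian has a negative direction whenever*

$$\Xi(\eta):=\mathbb E\left[\eta'(z)\begin{pmatrix}g^2&ge\\ ge&e^2\end{pmatrix}\right]\succ\Xi_0:=s\begin{pmatrix}b&\delta\\ \delta&\delta\end{pmatrix}.$$

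*Proof.* The Marchenko–Pastur equation reads $\mu=1-b/\delta$, so $\gamma=(1-b)(\delta-b)/(\delta b)$. Let $\omega'$ be as in (6). Differentiating $\mu=\mathsf h_\Lambda(\gamma)$ once and twice gives

$$k:=\mathrm{Var}\,\omega'=\frac{d\mu}{d\gamma}=\frac{b^2}{\delta-b^2},\qquad \mathbb E\omega'^3-(\mathbb E\omega'^2)^2=-\frac{\gamma+\mu}2\,\frac{d^2\mu}{d\gamma^2}=kl,\qquad l:=\frac{\delta(\delta-b)}{(\delta-b^2)^2}.$$

Since $\kappa=k/b^2$, the equation $\Phi=s$ becomes $\mathcal E=\delta s$.

By (5), $Og$ is a positive multiple of $(\omega'-1)h$. In the orthonormal basis $g/\sqrt s$, $(e-bg)/\sqrt{(\delta-b^2)s}$, the form $\mathbb E[\omega'(Of)^2]$ thus has diagonal entries $k+l$ and $1$, and off-diagonal entry $\sqrt k$. Inverting this matrix and returning to the basis $(g,e)$ gives

$$\mathbf m^\top(S'^{-1}-\Gamma^{-1})\mathbf m=\frac{(\delta m_1-bm_2)^2}{s\delta(\delta-b)}-\frac{m_1^2}s=-b\,\mathbf m^\top\Xi_0^{-1}\mathbf m .$$

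As $S=\Xi/b$, the right side of (7) equals $b\,\mathbf m^\top(\Xi^{-1}-\Xi_0^{-1})\mathbf m$. Since $b<\delta$, the matrix $\Xi_0$ has one positive and one negative eigenvalue. If $\Xi\succ\Xi_0$, then $\Xi^{-1/2}\Xi_0\Xi^{-1/2}$ has an eigenvalue in $(0,1)$. Hence $\Xi^{-1}-\Xi_0^{-1}$ has a negative direction. $\square$

For the bimodal prior, $\bar\eta_s(z)=\tanh(z/s)$ and $\mathrm{mmse}(s)\le2e^{-1/(2s)}$. The ratio $\mathrm{mmse}(s)/s$ vanishes at $0$ and $\infty$, so it has a maximizer $s_0$. At $s=s_0$, define

$$c:=-\tfrac12\mathrm{mmse}''(s_0),\qquad V:=\mathbb E\big[(1-\bar\eta_{s_0}(z)^2)^2(z+\bar\eta_{s_0}(z))^2\big].$$

**Lemma C.2.** *It holds that $V<4cs_0^4$.*

*Proof.* Let $\rho=1/s$, and let $\langle\cdot\rangle$ denote the average under the density proportional to $\mathrm{sech}(y)e^{-y^2/(2\rho)}$. Substituting $y=\rho z$ gives

$$F(\rho):=\rho\,\mathrm{mmse}(1/\rho)=\sqrt{\frac\rho{2\pi}}\,e^{-\rho/2}\int\mathrm{sech}(y)\,e^{-y^2/(2\rho)}\,dy .$$

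From now on take $\rho=1/s_0$. The condition $F'=0$ means $\langle y^2\rangle=\rho(\rho-1)$. With $u=\tanh y$, integration by parts gives $\langle f'\rangle=\langle f\cdot(y/\rho+u)\rangle$. Taking $f=y$, $u$, and $u^3$ in turn yields

$$\langle yu\rangle=2-\rho,\qquad \langle u^2\rangle=\frac{\rho-1}\rho\le\frac\rho4,\qquad 4\langle u^2(1-u^2)\rangle=\frac{\langle yu^3\rangle}\rho+\langle u^2\rangle<\frac1\rho .$$

Next take $f=y^3$. Both $y^2$ and $yu$ increase with $|y|$, so $\langle y^3u\rangle\ge\langle y^2\rangle\langle yu\rangle$. This gives $\langle y^4\rangle-\langle y^2\rangle^2\le2\rho\langle y^2\rangle$, and hence

$$-(\log F)''=\frac1{2\rho^2}+\frac{\langle y^2\rangle}{\rho^3}-\frac{\langle y^4\rangle-\langle y^2\rangle^2}{4\rho^4}\ge\frac1{2\rho}.$$

Since $\mathrm{mmse}''(s_0)=\rho^3F''$, it follows that $4cs_0^4\ge\mathrm{mmse}(s_0)/\rho$.

On the other hand, $y^2(1-u^2)\le u^2$. Minkowski's inequality therefore gives

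$$V=\frac{\mathrm{mmse}(s_0)}{\rho^2}\big\langle(1-u^2)(y+\rho u)^2\big\rangle<\frac{\mathrm{mmse}(s_0)}{\rho^2}\Big(\frac{\sqrt\rho}2+\frac{\sqrt\rho}2\Big)^2=\frac{\mathrm{mmse}(s_0)}\rho.\qquad\square$$

**Proof of Theorem 4.1.** Consider an equilibrium with $s=s_0-\Delta$ and $0<\delta-\delta_0\le\Delta^3$. All estimates below hold as $\Delta\downarrow0$, uniformly over such equilibria. Let $\zeta:=\eta(z)-\bar\eta_s(z)$ and $\bar e:=\bar\eta_s(z)-\theta$. Since $\mathrm{mmse}(s_0)=\delta_0s_0$ and $\mathrm{mmse}'(s_0)=\delta_0$,

$$\|\zeta\|^2=\delta s-\mathrm{mmse}(s)=c\Delta^2+\mathcal O(\Delta^3),\qquad b=\mathbb E[eg]/s=\delta_0+\mathcal O(\Delta). \tag{13}$$

Condition on $z$, and use $\mathrm{mmse}'(s)=\mathbb E[\mathrm{Var}(\theta|z)^2]/s^2$ (Guo et al., 2011). The entries of $\Xi(\bar\eta_s)$ are then

$$\Xi_{12}=\Xi_{22}=s\,\mathrm{mmse}'(s)=s\delta_0+2cs_0\Delta+\mathcal O(\Delta^2),\qquad \Xi_{11}=\Xi_{22}+\mathbb E\big[\bar\eta_s'(z)(z-\bar\eta_s(z))^2\big]. \tag{14}$$

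To compare $\Xi(\eta)$ with (14), choose $B$ such that $\mathbb P(|z|>B)=\Delta^{3/2}$. Then $B=\mathcal O(\sqrt{\log(1/\Delta)})$ and $\mathbb P(z>B+1)=\Delta^{3/2+o(1)}\gg\Delta^2$. Monotonicity of $\eta$ and (13) thus force $|\eta|\le2$ on $[-B-1,B+1]$.

Let $\chi(z)$ equal $1$ on $[-B,B]$ and decrease linearly to $0$ at $\pm(B+1)$, vanishing beyond. Let $\Xi^\chi$ denote $\Xi$ with $\chi$ inserted in the expectation. Since $\eta'\ge0$, one has $\Xi(\eta)\succeq\Xi^\chi(\eta)$. Also, $\Xi^\chi(\bar\eta_s)=\Xi(\bar\eta_s)+o(\Delta)$. For $j=0,1,2$, Gaussian integration by parts gives

$$\mathbb E[\chi\eta'g^{2-j}e^j]=\frac{\mathbb E[e^{j+1}w_j]}{j+1},\qquad w_j:=\frac{\chi g^{3-j}}s-\partial_g(\chi g^{2-j}).$$

Each $w_j$ vanishes off the support of $\chi$, is bounded in $L^2$, and is $\mathcal O(B^3)$ in supremum norm. Expanding $e=\bar e+\zeta$ shows that the corresponding entry of $\Xi^\chi(\eta)-\Xi(\bar\eta_s)$ equals

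$$\mathbb E[\zeta\bar e^jw_j]+o(\Delta)=\mathcal O(\Delta).$$

For $j=2$, note that $\|w_2-g/s\|\to0$ and $\mathbb E[\bar e^2g|z]=(1-\bar\eta_s^2)(z+\bar\eta_s)$. By (13) and Cauchy–Schwarz, this entry is at least $-\sqrt{cV}\Delta/s_0-o(\Delta)$. Combining these estimates,

$$\Xi(\eta)-\Xi_0\succeq\begin{pmatrix}a_0+\mathcal O(\Delta)&\mathcal O(\Delta)\\ \mathcal O(\Delta)&\big(2cs_0-\sqrt{cV}/s_0-o(1)\big)\Delta\end{pmatrix},$$

where $a_0>0$ is the last expectation in (14) at $s_0$. By Lemma C.2, this matrix is positive definite for all $\Delta\le\Delta_0$, with some $\Delta_0\in(0,s_0)$.

Finally, let $I:=[\delta_0(s_0-0.8\Delta_0),\ \delta_0(s_0-0.6\Delta_0)]$. It lies in $(0,1)$, because $\delta_0s_0=\mathrm{mmse}(s_0)<1$. For $\delta>\delta_0$ close enough to $\delta_0$, the condition $\delta s\in I$ implies $\Delta\in[\Delta_0/2,\Delta_0]$ and $\delta-\delta_0\le\Delta^3$. Lemma C.1 completes the proof. $\square$

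## D PROOF OF THEOREM 4.2

Let $\mathbf X_i$ be the $i$-th column of $\mathbf X$. Condition on $\mathbf X$, on the other entries of $\boldsymbol\theta$, and on the noise orthogonal to $\mathbf X_i$. The data then depend only on $t=\theta_i+\sigma Z/\|\mathbf X_i\|_2$.

Changing $t$ by $\Delta$ changes $\mathbf X^\top\mathbf y$ by at most $G|\Delta|$ in norm. The norms $\epsilon_k$ of the resulting changes in $\mathbf x^k$ satisfy

$$\epsilon_k\le(1-\alpha G/L)\,\epsilon_{k-1}+\alpha G|\Delta|,\qquad\epsilon_0=0 .$$

Hence $x_i^K$ is an $L$-Lipschitz function of $t$, whatever $K$ is. On $|t|\le1/(2L)$, it therefore stays at distance at least $1/2$ from one of the points $\pm1$.

Since $\|\mathbf X_i\|_2^2\to\mathbb E\Lambda$ in probability, the expected fraction of coordinates with error at least $1/2$ is asymptotically at least $\frac12\mathbb P(|1+\sigma Z/\sqrt{\mathbb E\Lambda}|\le\frac1{2L})$. This fraction is bounded, and is at most $\frac4d\|\mathbf x^K-\boldsymbol\theta\|_2^2$. Thus

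$$\mathrm{Risk}(\phi_{1:K})\ge\frac18\,\mathbb P\Big(\Big|1+\frac{\sigma Z}{\sqrt{\mathbb E\Lambda}}\Big|\le\frac1{2L}\Big),$$

and the Gaussian tail estimate gives the first claim.

For the second claim, assume $s_*>0$ and write $v=v(s_*)$. By (3) and continuity,

$$s_*\le v\Big(\frac1{\ell(v)}-1\Big)\le\min\Big\{\frac{\sigma^2L}G,\ \frac{vG+\sigma^2}{\mathbb E\Lambda}\Big\}.$$

The first bound and $\mathrm{mmse}(s)\le2e^{-1/(2s)}$ imply $v=o(\sigma^2)$. The second then gives $s_*\le(1+o(1))\sigma^2/\mathbb E\Lambda$, which proves the claim. $\square$

## E ADDITIONAL REMARKS

*Remark E.1 (Order of limits).* The network is fixed before $d\to\infty$, and no bound on $K$ is claimed. Finite-dimensional fluctuations can be amplified near saddles, so the required $d$ may be large. Theorem 3.1 concerns the best network in the class, and does not assert that meta-training by gradient descent finds it.

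*Remark E.2 (Per-coordinate PLFs).* Part ii) of Theorem 3.1 also holds for a fixed grid and deterministic per-coordinate control points in a fixed bounded set. Pass to a subsequence along which their empirical law converges, and add the limiting variable to the generators of $\mathcal U$. It is independent of $\theta$ and $\mathcal G$, so it acts in the proof only as extra randomization.

*Remark E.3 (Scope of Theorem 4.1).* The theorem covers the stationary points of Definition 3.2. It does not exclude other kinds of stationary points, or trajectories that stay far from equilibrium.

## F RELATED WORK

**Algorithm unrolling:** Unrolling originates with Gregor & LeCun (2010). The closest architecture to (1), besides MetaProxNet, is that of Kamilov & Mansour (2016). They learned a tied spline nonlinearity for iterative thresholding, and numerically came within about 1 dB of Bayes message passing at high sampling rates. Borgerding et al. (2017) unrolled AMP and VAMP themselves. Karan et al. (2024) proved that unrolled AMP can be trained to the Bayes AMP error for Gaussian designs. Both of the latter retain the Onsager correction, which Theorem 3.1 shows to be unnecessary for the limiting accuracy.

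**Regularizers and message passing:** Gribonval (2011) showed that posterior means are proximal operators. Advani & Ganguli (2016) identified an M-estimator with the same fixed-point equations as Bayes AMP. Such an identification does not provide a way to reach the fixed point when the penalty is non-convex. Celentano et al. (2023) proved local convexity of the TAP free energy for Gaussian designs, and used AMP to enter the convex region. Sakata & Obuchi (2021) varied non-convex sparsity penalties gradually within AMP. The limits of convex regularization were studied by Celentano & Montanari (2022) and, for rotationally invariant designs, by Tan et al. (2026). Theorem 4.2 differs in allowing a new convex regularizer at every step.

**Proof techniques:** Lemma A.1 uses the conditioning method of Bolthausen (2014) and Bayati & Montanari (2011), in the Haar form of Rangan et al. (2019). A Hilbert-space formulation of state evolution also appears in (Celentano et al., 2025). The contraction in Lemma A.2 follows Bolthausen's use of the stability condition. The trade between added noise and squared slope in Lemma B.1 is related to Bishop (1995), and the root used in Lemma B.2 is a real instance of free subordination (Biane, 1998). The lower bound follows the sufficiency arguments of Celentano et al. (2020), Montanari & Wu (2022), and Dudeja et al. (2024).
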